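\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\ee}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\RA}{\mathcal{R}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{On the Horizon Needed to Determine the Robust Admissible Set of Additively Disturbed Nonlinear Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \emph{robust admissible set} consists of the states from which one open-loop control satisfies the state constraints for all times and all disturbances. We ask how long a finite horizon must be to certify membership in this set, if the disturbances are enlarged by a factor $1+\ee$ over that horizon. We consider Lipschitz systems in dimension $n\ge2$, with compact constraints and an additive disturbance ranging in a convex body around the origin. A horizon $\exp(C\ee^{-(n-1)})$ always suffices. If the disturbance set is a ball, or has a ball as a Minkowski summand, then $\exp(C\ee^{-2(n-1)/3})$ suffices. Both exponents are optimal among Lipschitz systems, the first for every polytope and the second for every body with a ball summand. In each case the exponent is attained by a single system for all small $\ee$. For each finite order of smoothness we obtain an exponential lower bound with a smaller exponent. By contrast, the horizon is $O(\ee^{-n})$ if the state is measured once per unit of time.
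\end{abstract}

\section{Introduction}

Ru{\ss}wurm, L\'evine and Streif \cite{RLS} study the set $\RA$ of initial states from which a constrained system can be kept safe against all disturbances. In their definition the control is a function of time only, and the same function must work for every disturbance. They also introduce the analogous set $\RA_T$ for the interval $[0,T]$, and describe $\RA$ as the intersection of the sets $\RA_T$.

A simulation or a trajectory optimization only gives access to $\RA_T$. To compensate, one usually makes the disturbances slightly larger than they really are. This leads to the question that we answer here:
\begin{quote}
\emph{For how long must a control withstand disturbances that are too large by a factor $1+\ee$, before we can conclude that the initial state belongs to $\RA$?}
\end{quote}

\subsection{Introductory Example: A Cascade of Tanks}\label{sec:introex}

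An operator looks after tanks numbered $0,\dots,N$. They are initially empty and each holds two units. At every step the operator takes one action $j\in\{1,\dots,N\}$, which empties tank $j-1$ and adds one unit to tank $j$. Tank $0$ gains one unit whenever the action is not $1$.

An overflow is inevitable. Tank $N$ has no outlet, so action $N$ can be used only finitely often. The same then holds for action $N-1$, and so on down to action $1$. Yet the schedule
\[
1,\,2,\,1,\,3,\,1,\,2,\,1,\,4,\,\dots
\]
avoids overflow for $2^N-1$ steps.

This example has $N+1$ state variables. We show in Section~\ref{sec:lower} that it fits, for every $N$, into a single disturbed system with two state variables. An open-loop control has to protect the whole set of states that the disturbance can produce, and the tanks can be stored as bumps on the boundary of that set. The answer to our question is governed by the number of bumps that can be kept apart despite errors of size $\ee$.

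\subsection{Overview of Earlier Work}

The setting of \cite{RLS} extends the undisturbed theory of De Don\'a and L\'evine \cite{DL}. No rate for the approximation of $\RA$ by $\RA_T$ is given in \cite{RLS}. We use the definitions of that paper but none of its results.

For stable discrete-time linear systems, the determination of maximal invariant sets by a finite horizon is classical \cite{KG}. For nonlinear systems, the idea that a margin and a compactness argument reduce safety to a finite problem goes back to Fr\"anzle \cite{Fr}. See Ratschan \cite{Ra} for barrier certificates and Liu \cite{Liu} for feedback synthesis. The closest result that we know is due to Sadraddini and Belta \cite{SB}. For \emph{monotone} discrete-time systems with disturbance margin $\ee$, they obtain safe open-loop controls by repeating a sequence of length $O(\ee^{-n})$. There, one extremal trajectory dominates all the others. We use the same recurrence idea, applied to reachable sets instead of states, and we show that no polynomial bound holds for general systems.

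In finite games, lack of information is known to cost an exponential, through the passage from states to sets of states \cite{Reif}. Robust simulation of discrete computations by dynamical systems is also well studied; see \cite{Bl,Bo} for recent results. Our cascade is a variant of the binary counter. Here it has to operate in a fixed dimension, under a large disturbance acting in all directions, and against controls that may chatter between actions.

Finally, reachable sets of sufficiently smooth systems with a round input set have an interior ball property \cite{CF}. For eikonal equations with less regular coefficients, interior cones and H\"older-type substitutes are obtained in \cite{BCLM,CC}. Lemmas~\ref{lem:cone} and~\ref{lem:ball} are in the same spirit, and we prove them in the form that we need.

\subsection{Contributions and Outline}

Throughout, $n\ge2$, the dynamics are Lipschitz in the state, the constraint set is compact, and the disturbance is additive and ranges in a convex body with the origin in its interior.
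\begin{itemize}
\item A horizon $\exp(C\ee^{-\beta})$ suffices, with $\beta=n-1$ in general and $\beta=2(n-1)/3$ if the disturbance set has a ball as a summand (Theorem~\ref{th:upper}). Counting the subsets of a grid would only give $\beta=n$.
\item These exponents are optimal among Lipschitz systems, respectively for every disturbance set with a vertex and for every one with a ball summand (Theorem~\ref{th:lower}). In our examples the robust admissible set for the enlarged disturbances is empty, while its finite-horizon version contains half of the constraint set for an exponentially long time. Smoother examples give smaller exponents.
\item If the state is measured at integer times, a horizon $O(\ee^{-n})$ suffices (Proposition~\ref{prop:feedback}). The exponential is therefore due to the order of the quantifiers in the definition of $\RA$.
\end{itemize}

Section~\ref{sec:set} contains the definitions and the recurrence argument. Section~\ref{sec:boundary} counts the possible shapes of a reachable set. The upper bound is proved in Section~\ref{sec:upper} and the lower bound in Section~\ref{sec:lower}. Two classical covering estimates are recalled in Appendix~\ref{app}.

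\subsection{Notation}
\begin{itemize}
\item $|\cdot|$ is the Euclidean norm, or the length of an interval. $B(x,r)$ is a closed ball and $\BB\triangleq B(0,1)$.
\item Sums of sets are Minkowski sums, and $\conv$ denotes the convex hull.
\item A function is of class $\mathcal C^{k-1,1}$ if its derivatives of orders $0,\dots,k-1$ are bounded and Lipschitz.
\end{itemize}

\section{The Robust Admissible Set and Its Finite-Horizon Versions}\label{sec:set}

Consider the system
\begin{equation}\label{eq:sys}
\dot x(t)=f(x(t),u(t))+d(t),\qquad x(t)\in\R^n,\quad n\ge2,
\end{equation}
with the state constraint $x(t)\in\G$. A control is a measurable function $u:[0,\infty)\to\UU$. For $\rho>0$, a \emph{trajectory of level $\rho$} is a solution of \eqref{eq:sys} in which $d$ is measurable with values in $\rho\DD$.

\medskip\noindent\textbf{Assumptions}
\begin{enumerate}
\item[(A1)] $\UU\subset\R^m$ is nonempty and compact. The map $f$ is continuous, and is $L$-Lipschitz in $x$ on $\R^n$ for some $L\ge1$.
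\item[(A2)] $\DD\subset\R^n$ is compact and convex, with the origin in its interior.
\item[(A3)] $\G\subset\R^n$ is nonempty and compact.
\end{enumerate}

\begin{definition}[after \cite{RLS}]
$\RA_T(\rho)$ is the set of $\bar x\in\G$ for which there is a control $u$ such that every trajectory of level $\rho$ generated by $u$ from $\bar x$ stays in $\G$ on $[0,T]$. The \emph{robust admissible set} $\RA(\rho)$ is defined in the same way with $[0,\infty)$ in place of $[0,T]$.
\end{definition}

These sets decrease as $\rho$ or $T$ increases.

\begin{definition}
The set $\DD$ is \emph{rounded} if $\DD=\DD_0+\kappa\BB$ for some compact convex $\DD_0$ and some $\kappa>0$. It \emph{has a vertex} if its normal cone at some point has nonempty interior.
\end{definition}

Balls and ellipsoids are rounded. Boxes and all other polytopes have vertices. We fix $0<\kappa\le1$ and $K$ such that $\kappa\BB\subset\DD\subset K\BB$. If $\DD$ is rounded, we take $\kappa$ so small that $\kappa\BB$ is also a summand of $\DD$.

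We shall repeatedly deform trajectories without changing the control. If $x$ solves \eqref{eq:sys} and $\xi$ is absolutely continuous, then $x+\xi$ solves \eqref{eq:sys} with the same control and with the disturbance
\begin{equation}\label{eq:deform}
d+\dot\xi+w,\qquad w\triangleq f(x,u)-f(x+\xi,u),\qquad |w|\le L|\xi|.
\end{equation}
In particular, with $\delta_\ee\triangleq\kappa\ee/(2+2L)$,
\begin{equation}\label{eq:level}
\text{if }|\xi|\le\delta_\ee\text{ and }|\dot\xi|\le\delta_\ee,\text{ then adding $\xi$ raises the level by at most }\ee/2.
\end{equation}

\begin{proposition}\label{prop:close}
Assume (A1)--(A3). Let $\bar x\in\RA_T(\rho+\ee)$, with control $u$. Let $X_t$ be the set of values at time $t$ of the trajectories of level $\rho+\ee/2$ generated by $u$ from $\bar x$. Suppose that
\[
X_{t_2}\subset X_{t_1}+\delta_\ee\BB
\]
for some integers $1\le t_1<t_2\le T$. Then $\bar x\in\RA(\rho)$, with the control that follows $u$ until $t_1$ and then repeats $u|_{[t_1,t_2)}$ periodically.
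\end{proposition}

\begin{proof}
Let $1\le t\le T$ and $|v|\le\delta_\ee$. Applying \eqref{eq:level} on $[0,t]$ with $\xi(s)=(s-t+1)_+v$ gives
\begin{equation}\label{eq:room}
X_t+\delta_\ee\BB\subset\G .
\end{equation}
Now let $x$ be a trajectory of level $\rho$ generated by $u$ on $[t_1,t_2]$, with $x(t_1)+v\in X_{t_1}$ for some $|v|\le\delta_\ee$. Put $\xi(s)=(t_1+1-s)_+v$. By \eqref{eq:level}, $x(s)+\xi(s)\in X_s$ on $[t_1,t_2]$, so $x$ stays in $\G$ by \eqref{eq:room}. Since $\xi(t_2)=0$, we also have $x(t_2)\in X_{t_2}\subset X_{t_1}+\delta_\ee\BB$. Hence the argument can be repeated in every period. On $[0,t_1]$, the trajectories of level $\rho$ from $\bar x$ stay in $\G$ and end in $X_{t_1}$.
\end{proof}

For comparison, suppose that the controller measures the state at each integer time and then chooses its input for the next unit of time. Let $\KK_0(\rho)\triangleq\G$. Let $\KK_{i+1}(\rho)$ be the set of states from which some control keeps all trajectories of level $\rho$ in $\G$ on $[0,1]$ and brings them into $\KK_i(\rho)$ at time $1$.

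\begin{proposition}\label{prop:feedback}
Assume (A1)--(A3). There is a constant $C$ such that, for $\rho>0$, $0<\ee\le1$ and every integer $T\ge C\ee^{-n}$, such a controller can keep the state in $\G$ forever, at level $\rho$, from every point of $\KK_T(\rho+\ee)$.
\end{proposition}

\begin{proof}
The sets $\KK_i\triangleq\KK_i(\rho+\ee)$ decrease with $i$. Take a grid of closed cubes of diameter $\delta_\ee$. Fewer than $C\ee^{-n}$ of them lie in $\G$, so there is an $i<T$ for which $\KK_i$ and $\KK_{i+1}$ contain the same cubes. Start in $\KK_{i+1}$, use the corresponding control, and let $x$ be a trajectory of level $\rho$. By \eqref{eq:level} with $\xi(s)=sv$, we have $B(x(1),\delta_\ee)\subset\KK_i$. So $x(1)$ belongs to a cube contained in $\KK_i$, and hence to $\KK_{i+1}$. This step can be repeated forever, and $\KK_T\subset\KK_{i+1}$.
\end{proof}

\section{The Boundary of the Reachable Sets}\label{sec:boundary}

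To use Proposition~\ref{prop:close}, we count the sets $X_t$ up to a small Hausdorff distance. In this section we assume (A1)--(A3). We fix a control, an initial state, a level $\sigma\in[1,3]$ and a time $t\ge1$. All trajectories have this control, initial state and level. The \emph{reachable set} $X$ is the set of their values at time $t$. Constants depend only on $n$, $L$, $\DD$ and $\diam\G$.

\subsection{Interior Cones and Approximate Interior Balls}

Let $\tau\triangleq\kappa/(8LK)$, so that $L\tau\le1/8$. To a trajectory $x$ with disturbance $d$ we associate the point
\[
\pi(x)\triangleq x(t)-\int_{t-\tau}^t d(s)\,ds .
\]

\begin{lemma}\label{lem:cone}
For every trajectory $x$, the set $X$ contains $\conv\big(\{x(t)\}\cup B(\pi(x),\kappa\tau/2)\big)$.
\end{lemma}

\begin{proof}
Let $\theta\in[0,1]$ and $|v|\le\kappa/2$. Let $\xi$ vanish until $t-\tau$ and satisfy $\dot\xi=\theta(v-d)$ on $[t-\tau,t]$. Then $L|\xi|\le4LK\tau\theta=\theta\kappa/2$. On this interval the disturbance \eqref{eq:deform} is
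\[
(1-\theta)d+\theta v+w\in(1-\theta)\sigma\DD+\theta\kappa\BB\subset\sigma\DD .
\]
Hence $X$ contains $x(t)+\xi(t)=(1-\theta)x(t)+\theta(\pi(x)+\tau v)$.
\end{proof}

The exponent $2(n-1)/3$ comes from the cubic error in the next lemma.

\begin{lemma}\label{lem:ball}
Let $\DD$ be rounded and $0<r\le\tau$. For every trajectory $x$ there is a ball $B_x$ of radius $\kappa r/2$, containing $x(t)$, with the following property. Each point of $B_x$ is within $2\kappa L^2r^3$ of $x'(t)$, for some trajectory $x'$ whose disturbance agrees with that of $x$ until $t-r$.
\end{lemma}

\begin{proof}
We have $\sigma\DD=\DD_1+\kappa\BB$ with $\DD_1\triangleq\sigma\DD_0+(\sigma-1)\kappa\BB$. Projecting onto $\DD_1$, write $d=d_1+d_2$ with $d_1,d_2$ measurable, $d_1\in\DD_1$ and $|d_2|\le\kappa$. Let $\bar d$ be the mean of $d_2$ on $I=[t-r,t]$, and set
\[
B_x\triangleq\{x(t)+r(v-\bar d)/2\;:\;|v|\le\kappa\}.
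\]
The choice $v=\bar d$ shows that $x(t)\in B_x$.

Fix $|v|\le\kappa$, and put $p=(\bar d+v)/2$ and $Q=\kappa^2-|p|^2\ge0$. Let $\xi$ vanish until $t-r$ and satisfy $\dot\xi=p-d_2$ on $I$. Then $x(t)+\xi(t)$ is the point of $B_x$ given by $v$. Since $\bar d=2p-v$,
\[
\frac1r\int_I|p-d_2|^2\le|p|^2-2p\cdot\bar d+\kappa^2
=\kappa^2-2|p|^2+|v|^2-|p-v|^2\le2Q .
\]
Thus $|\xi|\le r\sqrt{2Q}$. On $I$, the disturbance \eqref{eq:deform} is $d_1+p+w$, where
\[
|w|\le Lr\sqrt{2Q}\le\frac{Q}{2\kappa}+\kappa L^2r^2\le\kappa-|p|+\kappa L^2r^2 .
\]
Replace $p+w$ by its projection onto $\kappa\BB$. This changes the disturbance by at most $\kappa L^2r^2$ on $I$, and produces a trajectory $x'$ of level $\sigma$. By Gronwall's inequality, the end point moves by at most $\kappa L^2r^3e^{Lr}\le2\kappa L^2r^3$.
\end{proof}

\subsection{Counting the Reachable Sets}

From now on,
\begin{equation}\label{eq:beta}
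\beta\triangleq\begin{cases}2(n-1)/3&\text{if $\DD$ is rounded},\\ n-1&\text{otherwise}.\end{cases}
\end{equation}

\begin{proposition}\label{prop:count}
Consider all reachable sets contained in $\G$, for all controls, initial states, levels $\sigma\in[1,3]$ and times $t\ge1$. For $0<\delta\le1$, they can be divided into at most $\exp(C\delta^{-\beta})$ classes, so that any two sets in the same class are at Hausdorff distance less than $\delta$.
\end{proposition}

\begin{proof}
It suffices to treat small $\delta$. Put $\alpha=\kappa\tau/8$ and $R=1+\diam\G$. Fix an $\alpha$-net $\mathcal N\subset\G$ of $\G$ whose cardinality is bounded by a constant. Let $X\subset\G$ be a reachable set. By Lemma~\ref{lem:cone}, $\pi(x)\in\G$ for every trajectory $x$. Choose $q(x)\in\mathcal N$ within $\alpha$ of $\pi(x)$.

\smallskip\noindent\emph{Step 1: decomposition into star-shaped sets.}
If $\DD$ is not rounded, let $E_x\triangleq\conv(\{x(t)\}\cup B(q(x),\alpha))$. By Lemma~\ref{lem:cone}, $E_x\subset X$.

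If $\DD$ is rounded, define $r$ by $2\kappa L^2r^3=\delta/4$. For small $\delta$ we have $r\le\tau$ and $8Kr\le2\alpha$. Let $E_x\triangleq\conv(B_x\cup B(q(x),\alpha))$. Every trajectory $x'$ given by Lemma~\ref{lem:ball} satisfies
\[
|\pi(x')-\pi(x)|\le|x'(t)-x(t)|+6Kr\le8Kr\le2\alpha .
\]
Hence $B(q(x),\alpha)\subset B(\pi(x'),\kappa\tau/2)$. Lemma~\ref{lem:cone}, applied to these $x'$, gives $E_x\subset X+\frac\delta4\BB$.

In both cases, let $S_q$ be the union of the sets $E_x$ with $q(x)=q$. Then
\begin{equation}\label{eq:sandwich}
X\subset\bigcup_{q\in\mathcal N}S_q\subset X+\tfrac\delta4\BB .
\end{equation}

\noindent\emph{Step 2: description by functions of $n-1$ variables.}
Suppose that $S_q\ne\emptyset$, and translate $q$ to the origin. Each of the convex bodies $E$ forming $S_q$ satisfies $\alpha\BB\subset E\subset R\BB$. Its gauge $\gamma_E(v)\triangleq\inf\{s>0:v\in sE\}$ is therefore $(1/\alpha)$-Lipschitz and lies between $|v|/R$ and $|v|/\alpha$. The same holds for $\gamma\triangleq\inf_E\gamma_E$, and the closure of $S_q$ is $\{\gamma\le1\}$.

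Let $\gamma,\tilde\gamma$ be two such functions that differ by at most $\delta'\triangleq\delta/(4R^2)$ on the $2n$ facets of $[-1,1]^n$. For $v$ in a facet we have $|v|\ge1$, so
\[
|v/\gamma(v)-v/\tilde\gamma(v)|\le R^2\delta'=\delta/4 .
\]
The two star-shaped sets are thus at Hausdorff distance at most $\delta/4$.

By \eqref{eq:sandwich}, it now suffices to divide the restrictions of the functions $\gamma$ to one facet into $\exp(C\delta^{-\beta})$ classes of uniform diameter at most $\delta'$. Indeed, record for each $q$ whether $S_q$ is empty and, if it is not, the class of $\gamma$ on each facet. Two reachable sets with the same record are at distance at most $3\delta/4$. If $\DD$ is not rounded, Theorem~\ref{th:entropy}(i) provides the required classes.

\smallskip\noindent\emph{Step 3: the rounded case.}
Each $E$ is the convex hull of two balls of radius at least $r'\triangleq\kappa r/2$. It is therefore a union of balls of radius at least $r'$. Let $v$ belong to a facet, let $g=\gamma_E(v)\ge1/R$, and let $\nu$ be an outer unit normal to $E$ at $v/g$. Then $\nu\cdot v\ge\alpha g\ge\alpha/R$, and $B(v/g-r'\nu,r')\subset E$. For $w\perp\nu$, the point $v/g+w$ is within $|w|^2/(2r')$ of this ball. Hence
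\[
\gamma_E(v/g+w)\le1+\frac{|w|^2}{2\alpha r'} .
\]
Let $|h|\le\alpha/(2R)$. Write $h=\vartheta v+w$ with $\vartheta=(\nu\cdot h)/(\nu\cdot v)$. Then $|\vartheta|\le1/2$, $w\perp\nu$ and $|w|\le C|h|$. By homogeneity,
\[
\gamma_E(v\pm h)\le(1\pm\vartheta)g+\frac{|w|^2}{2\alpha r'(1\pm\vartheta)g}\le(1\pm\vartheta)g+\frac Ar|h|^2
\]
for a constant $A$. Adding the two inequalities and taking the infimum over $E$ gives
\[
\gamma(v+h)+\gamma(v-h)-2\gamma(v)\le2A|h|^2/r .
\]
So the continuous function $v\mapsto A|v|^2-r\gamma(v)$ is convex on the facet. Its supremum norm and Lipschitz constant are bounded by a constant. By Theorem~\ref{th:entropy}(ii), these functions fall into at most $\exp\big(C(r\delta')^{-(n-1)/2}\big)$ classes of diameter at most $r\delta'$. Since $r\delta'$ is a constant multiple of $\delta^{4/3}$, this is the required bound.
\end{proof}

\section{A Sufficient Horizon}\label{sec:upper}

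\begin{theorem}\label{th:upper}
Assume (A1)--(A3), and let $\beta$ be given by \eqref{eq:beta}. There is a constant $C$, depending only on $n$, $L$, $\DD$ and $\diam\G$, such that for all $\rho\in[1,2]$ and $\ee\in(0,1]$,
\[
\RA_T(\rho+\ee)\subset\RA(\rho)\subset\RA_T(\rho)\qquad\text{whenever }T\ge\exp(C\ee^{-\beta}).
\]
Moreover, each state of $\RA_T(\rho+\ee)$ is then kept safe at level $\rho$ by an eventually periodic control whose transient and period add up to at most $T$.
\end{theorem}

\begin{proof}
The second inclusion holds by definition. For the first, let $\bar x\in\RA_T(\rho+\ee)$, and let $X_1,\dots,X_{\lfloor T\rfloor}\subset\G$ be as in Proposition~\ref{prop:close}. If $C$ is large enough, $\lfloor T\rfloor$ exceeds the number of classes in Proposition~\ref{prop:count} for $\delta=\delta_\ee$. Two of these sets then belong to the same class, and Proposition~\ref{prop:close} applies.
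\end{proof}

The theorem can be read as a rate of convergence. Let
\[
\rho_T(\bar x)\triangleq\sup\{\rho>0:\bar x\in\RA_T(\rho)\},\qquad
\rho_\infty(\bar x)\triangleq\sup\{\rho>0:\bar x\in\RA(\rho)\}
\]
be the disturbance levels that $\bar x$ tolerates.

\begin{corollary}\label{cor:rate}
Assume (A1)--(A3), and let $\bar x\in\RA(\rho)$ for some $\rho>0$. Then
\[
0\le\rho_T(\bar x)-\rho_\infty(\bar x)=O\big((\log T)^{-1/\beta}\big)\qquad\text{as }T\to\infty .
\]
\end{corollary}

\begin{proof}
Since $f$ is bounded on the compact set $\G\times\UU$, the level $\rho_\infty(\bar x)$ is finite. Rescale $\DD$ so that it equals $1$. For $0<\ee\le1$ we have $\bar x\notin\RA(1+\ee)$. Hence $\bar x\notin\RA_T(1+2\ee)$ for $T=\exp(C\ee^{-\beta})$.
\end{proof}

\section{Back to the Cascade of Tanks}\label{sec:lower}

For an integer $k\ge1$, put
\[
\beta_k\triangleq\frac{n-1}{k}\quad\text{if $\DD$ has a vertex},\qquad
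\beta_k\triangleq\frac{2(n-1)}{k(k+2)}\quad\text{otherwise}.
\]
Thus $\beta_1=\beta$ whenever $\DD$ is rounded or has a vertex.

\begin{theorem}\label{th:lower}
Let $n\ge2$ and $k\ge1$, and let $\DD$ satisfy (A2). Take $\UU=[0,1]^{n-1}$. There are a map $f$ of class $\mathcal C^{k-1,1}$ in $(x,u)$ with every $f(x,\UU)$ convex, a parallelepiped $\G$, a parallelepiped $\G'\subset\G$ of half its volume, and a constant $c>0$, such that:
\begin{enumerate}
\item[(i)] $\G'\subset\RA(1)$, and $\RA(\rho)=\emptyset$ for every $\rho>1$;
\item[(ii)] $\G'\subset\RA_T(1+\ee)$ whenever $0<\ee\le c$ and $T\le\exp(c\,\ee^{-\beta_k})$.
\end{enumerate}
If (ii) is required for only one given $\ee\in(0,c]$, then $f$ can be taken of class $\mathcal C^\infty$, with derivatives up to order $k$ bounded independently of $\ee$.
\end{theorem}

In particular, $\RA_T(1+\ee)\not\subset\RA(1+\ee/2)$ for the horizons in (ii). Taking $k=1$ gives the following.

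\begin{corollary}
If $\DD$ is rounded or has a vertex, the exponent $\beta$ in Theorem~\ref{th:upper} cannot be lowered. There is then a Lipschitz system for which $\rho_T(\bar x)-\rho_\infty(\bar x)$ is of exact order $(\log T)^{-1/\beta}$ at every $\bar x\in\G'$.
\end{corollary}

We first build a continuous cascade that tolerates errors and cannot be defeated by mixing actions. We then place cascades of increasing size one above the other in $\R^n$.

\subsection{A Continuous Cascade}

Let $\Delta(s)$ be the distance from $s\in\R$ to $\{1,2,3\}$. Choose smooth functions $\phi_+,\phi_0,\phi_-:\R\to[-1,50]$, supported in $(-1,5)$ and nonnegative outside $(0,4)$, such that on $[0,4]$:
\begin{itemize}
\item $\phi_+\ge\frac18$ everywhere, $\phi_+=50$ where $\Delta\le\frac1{10}$, and $\phi_+=\frac18$ where $\Delta\ge\frac18$;
\item $\phi_0=-1$ where $\Delta=0$, and $\phi_0\ge\frac18$ where $\Delta\ge\frac1{50}$;
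\item $\phi_-=-1$ on $[1,3]$.
\end{itemize}
They describe a tank that is being filled, held and drained, respectively.

An \emph{allocation} is a vector $\lambda=(\lambda_1,\dots,\lambda_N)$ of nonnegative numbers with sum at most $1$. Action $j$ is the allocation with $\lambda_j=1$. We set $\lambda_0\triangleq1-\lambda_1$ and $\lambda_{N+1}\triangleq0$. The velocity of tank $j\in\{0,\dots,N\}$ is the convex combination
\[
\Phi_j(s,\lambda)\triangleq\lambda_j\phi_+(s)+\lambda_{j+1}\phi_-(s)+(1-\lambda_j-\lambda_{j+1})\phi_0(s).
\]

\begin{lemma}\label{lem:survive}
There is a piecewise constant schedule of actions $\lambda(\cdot)$ for which the solutions of
\[
\dot h_j=\Phi_j(h_j,\lambda)+\tfrac18,\qquad h_j(0)=1,\qquad j=0,\dots,N,
\]
stay in $[0,3]$ until time $3(2^N-1)$.
\end{lemma}

\begin{proof}
The velocity at $0$ is positive, so $h_j\ge0$. Divide the time interval into slots of length $3$, numbered $1,\dots,2^N-1$. Use action $j$ in the slots whose number is an odd multiple of $2^{j-1}$. In each slot, each tank is in exactly one of three modes.
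\begin{itemize}
\item Holding preserves a bound $h_j\le q$ with $q\in\{1,2,3\}$, since the velocity at $q$ is $-7/8$.
\item Filling, started from $h_j\le q\in\{1,2\}$, keeps $h_j\le q+1$. Indeed, crossing $[q+\frac18,q+\frac78]$ at velocity $1/4$ takes a whole slot.
\item Draining, started from $h_j\le3$, preserves this bound and ends with $h_j\le1$, since the velocity on $[1,3]$ is $-7/8$.
\end{itemize}
Tank $0$ is alternately drained and filled. Tank $j\ge1$ is filled at the odd multiples of $2^{j-1}$ and drained at the odd multiples of $2^j$. No tank is therefore filled three times without being drained in between.
\end{proof}

\begin{lemma}\label{lem:overflow}
Let $\lambda(\cdot)$ be any measurable allocation on a half-line $[\theta_0,\infty)$. There are no locally absolutely continuous functions $s_0,\dots,s_N:[\theta_0,\infty)\to[0,4]$ such that $\dot s_j\ge\Phi_j(s_j,\lambda)$ almost everywhere for all $j$.
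\end{lemma}

\begin{proof}
Suppose that they exist. Call $\lambda_j$ \emph{sparse} if $\int_I\lambda_j\le(1+|I|)/50$ for all bounded intervals $I$ that start late enough. Clearly $\lambda_{N+1}$ is sparse. We show that if $\lambda_{j+1}$ is sparse, then so is $\lambda_j$. It follows that $\lambda_1$ and $\lambda_0$ are both sparse, which is impossible since their sum is $1$.

Let $\lambda_{j+1}$ be sparse, and consider only sufficiently late times. Put $J_q=[q-\frac1{50},q+\frac1{50}]$ and $J=J_1\cup J_2\cup J_3$. While $s_j\notin J$, we have $\dot s_j\ge\frac18-\frac98\lambda_{j+1}$. So if $s_j$ avoids $J$ on $I=(\theta,\theta')$, then
\begin{equation}\label{eq:excursion}
s_j(\theta')-s_j(\theta)\ge\frac{|I|}8-\frac{9(1+|I|)}{400}\ge\frac{|I|}{10}-\frac1{25}.
\end{equation}
Since $s_j$ is bounded, it visits $J$ at arbitrarily late times. By \eqref{eq:excursion}, it cannot pass from one $J_q$ to a lower one. Hence it eventually visits only one of them, say $J_q$.

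Given a time in an excursion from $J_q$ to itself, apply \eqref{eq:excursion} to the parts of the excursion before and after that time. This shows that eventually $|s_j-q|\le\frac1{50}+\frac1{25}\le\frac1{10}$. From then on $\phi_+(s_j)=50$, so $\dot s_j\ge50\lambda_j-1$. Integration gives $50\int_I\lambda_j\le|I|+\frac15$, and $\lambda_j$ is sparse.
\end{proof}

\subsection{Construction of the System}

Theorem~\ref{th:lower} is invariant under linear changes of coordinates. Write $x=(y,z)\in\R^{n-1}\times\R$ and $d=(d_y,d_z)$. Let $e=(0,1)$ and
\[
H(p)\triangleq\max_{d\in\DD}\,(d_z-p\cdot d_y).
\]
We choose the coordinates so that $e\in\DD$, $H(0)=1$ and, for some $p_0>0$,
\begin{equation}\label{eq:H}
\begin{cases}H(p)=1\text{ for }|p|\le p_0&\text{if $\DD$ has a vertex},\\
H(p)\le1+|p|^2\text{ for all }p&\text{otherwise}.\end{cases}
\end{equation}
In the first case, take for $e$ the vertex and for $z$ a linear form in the interior of its normal cone. In the second, rotate and dilate so that a point of $\DD$ of largest norm becomes $e$; then $\DD\subset\BB$. The constants $\kappa$ and $K$ now refer to these coordinates.

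Fix three smooth functions with values in $[0,1]$:
\begin{itemize}
\item $\chi$ on $\R^{n-1}$, supported in $\{|y|<\frac18\}$, with $\chi(0)=1$;
\item $\psi$ on $\R^{n-1}$, supported in $\{|y|<\frac12\}$ and equal to $1$ on $\{|y|\le\frac18\}$;
\item $\omega$ on $\R$, supported in $(-\frac14,\frac14)$ and equal to $1$ on $[-\frac18,\frac18]$.
\end{itemize}
Let $M=\max|\nabla\psi|$. Choose $c_1>0$ such that
\begin{equation}\label{eq:c1}
52c_1+32M^2c_1^2\le1,\qquad 4Mc_1\le p_0 .
\end{equation}

For each $i\ge2$ we build one \emph{layer}, omitting the index $i$ when it is clear. Its parameters are
\[
\ell=2^{-i},\qquad z_i=1-\ell,\qquad
\eta=\begin{cases}c_1\ell&\text{if $\DD$ has a vertex},\\ c_1\ell^{1+k/2}&\text{otherwise},\end{cases}\qquad \mu=\eta^k .
\]
Note that
\begin{equation}\label{eq:mu}
\mu=c_1^k\,\ell^{(n-1)/\beta_k},\qquad\mu\le c_1\ell^k,\qquad\mu\le\eta\le\ell/52 .
\end{equation}
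Divide $[0,1]^{n-1}$ into $N+1=\ell^{-(n-1)}$ cubes of side $\ell$, with centers $y_0,\dots,y_N$. Put $\chi_j(y)=\chi((y-y_j)/\ell)$ and $\psi_j(y)=\psi((y-y_j)/\ell)$. The numbers $\lambda_j(u)\triangleq\chi_j(u)$, $1\le j\le N$, form an allocation, and $u=y_j$ gives action $j$. Define
\[
F_i(y,z,u)\triangleq\mu\sum_{j=0}^N\chi_j(y)\,\Phi_j\Big(\frac{z-z_i}\eta,\lambda(u)\Big)
-\ell^k\Big(1-\sum_{j=0}^N\chi_j(y)\Big)\,\omega\Big(\frac{z-z_i}\ell\Big).
\]
The first term places tank $j$ above $y_j$. The second is a downward drift that separates the tanks.

By \eqref{eq:mu}, $|F_i|\le\ell^k\le\frac14$, and $F_i$ is supported in the slab $|z-z_i|\le\ell/4$. These slabs are pairwise disjoint and lie in $\{\frac12<z<1\}$. At most one $\chi_j(y)$ is nonzero at any point. So the derivatives of $F_i$ of order $r\le k$ in $(y,z,u)$ are bounded by
\[
C(\mu\eta^{-r}+\ell^{k-r})\le2C\ell^{k-r},
\]
with $C$ independent of $i$. The partial sums of $F\triangleq\sum_{i\ge2}F_i$ therefore converge in $\mathcal C^{k-1}$ and have uniformly bounded derivatives of order $k$. Hence $F$ is of class $\mathcal C^{k-1,1}$.

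Finally, take smooth nonincreasing functions $a,b_0:\R\to\R$, with compactly supported derivatives, such that
\[
a=0\text{ on }[-1,\infty),\quad a(-2)=2K+2,\qquad b_0=0\text{ on }[0,1],\quad b_0(-1)=-b_0(2)=2K+1 .
\]
Let $b(y)$ be obtained by applying $b_0$ to each coordinate of $y$. The system is
\begin{equation}\label{eq:example}
\dot y=b(y)+d_y,\qquad\dot z=-1+a(z)+F(y,z,u)+d_z,
\end{equation}
with $\G\triangleq[-1,2]^{n-1}\times[-2,2]$ and $\G'\triangleq\G\cap\{z\le0\}$.

Since $\UU$ is connected, $f(x,\UU)$ is a segment parallel to $e$, and hence convex. At levels $\rho\le2$, the choice of $a$ and $b_0$ ensures that a trajectory can leave $\G$ only through the top face $z=2$.

\subsection{Admissibility over Long Horizons}

\begin{proposition}\label{prop:long}
For each layer, $\G'\subset\RA_T(1+\mu/16)$ with $T=2^{N+1}$.
\end{proposition}

\begin{proof}
Follow the schedule of Lemma~\ref{lem:survive} in the time scale $\mu t/\eta$, using $u=y_j$ for action $j$. Since $N\ge3$, it lasts $3(2^N-1)\eta/\mu\ge2^{N+1}$ units of time. We show that the trajectories of level $\rho=1+\mu/16$ from $\G'$ stay below the graph of
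\[
W(t,y)\triangleq z_i-\eta+\eta\sum_{j=0}^N\psi_j(y)\big(1+h_j(\mu t/\eta)\big).
\]
The $\psi_j$ have disjoint supports, so
\[
|W-z_i|\le3\eta\le\ell/8,\qquad|\nabla_yW|\le4M\eta/\ell,\qquad|\partial_tW|\le51\mu .
\]
On the graph, $a=0$, $F=F_i$, and the factor $\omega$ equals $1$. Also $b=0$ wherever $\nabla_yW\ne0$. At a point of the graph, and away from the switching times, the derivative of $z-W$ along \eqref{eq:example} is therefore at most
\[
\Gamma\triangleq-1+F_i+\rho H(\nabla_yW)-\partial_tW .
\]

Suppose first that $|y-y_j|\le\ell/8$ for some $j$. Then $W=z_i+\eta h_j$, $\nabla_yW=0$ and $\partial_tW=\mu(\Phi_j(h_j,\lambda)+\frac18)$. The value of $F_i$ is a convex combination of $\mu\Phi_j(h_j,\lambda)$ and $-\ell^k$, and $-\ell^k\le-\mu\le\mu\Phi_j(h_j,\lambda)$. Hence $\Gamma\le\mu/16-\mu/8<0$.

At all other points, $F_i=-\ell^k$. In both cases of \eqref{eq:H} we have $H(\nabla_yW)\le1+16M^2c_1^2\ell^k$. By \eqref{eq:c1} and \eqref{eq:mu},
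\[
\Gamma\le-\ell^k+\frac\mu{16}+32M^2c_1^2\ell^k+51\mu\le\ell^k\big(-1+52c_1+32M^2c_1^2\big)\le0 .
\]

Since $f$ is Lipschitz in $z$, the function $g(t)=z(t)-W(t,y(t))$ thus satisfies $\dot g\le L|g|$ almost everywhere. As $g(0)<0$, it remains nonpositive. So $z(t)<1$, and the trajectory stays in $\G$.
\end{proof}

\subsection{Emptiness of the Robust Admissible Set}

\begin{proposition}\label{prop:empty}
For system \eqref{eq:example}, $\RA(\rho)=\emptyset$ for every $\rho>1$.
\end{proposition}

\begin{proof}
Write $\rho=1+\delta$. Fix an initial state in $\G$ and an arbitrary control $u$. Let $\zeta_2=0$, and for $i\ge3$ let $\zeta_i$ be a height strictly between the slabs of layers $i-1$ and $i$. We show by induction that each height $\zeta_i$ is reached by a trajectory of level $\rho$.

If $z>0$ initially, then $d=0$ gives $\dot z\le-\frac34$ until $z=0$. If $z<0$, then $d=\rho e$ gives $\dot z\ge\delta$ until $z=0$. So $\zeta_2$ is reached.

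Suppose that $\zeta_i$ is reached, and let $y_j$ be a center of layer $i$. Continue with the disturbance
\[
d_y=-\kappa\delta\,\frac{y-y_j}{|y-y_j|},\qquad d_z=1,
\]
which belongs to $e+\kappa\delta\BB\subset\rho\DD$. It keeps $z=\zeta_i$. Since $b(y)\cdot(y-y_j)\le0$, it brings $y$ to $y_j$ in finite time. From then on use $d=\rho e$, which keeps $y=y_j$.

This gives $N+1$ trajectories, one for each $j$, all generated by the same control. Suppose that none of them reaches $\zeta_{i+1}$. Along the $j$th one, in the time scale $\theta=\mu t/\eta$, the variable $s_j=(z-z_i)/\eta$ eventually satisfies
\[
\frac{ds_j}{d\theta}=\Phi_j(s_j,\lambda(u))+\frac\delta\mu .
\]
Outside $(0,4)$, the right-hand side is at least $\delta/\mu$. So $s_j$ is eventually nonnegative. It never exceeds $4$, since it would then keep rising at this rate until $z=\zeta_{i+1}$. This contradicts Lemma~\ref{lem:overflow} and completes the induction.

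Now choose $i$ with $2^{-i}\le\delta/2$. Above $\zeta_i$ we have $|F|\le\delta/2$. From that height, $d=\rho e$ gives $\dot z\ge\delta/2$ forever, and the trajectory leaves $\G$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
At level $1$ we have $\dot z\le0$ for $0\le z\le\frac12$, so $\G'\subset\RA(1)$. Together with Proposition~\ref{prop:empty}, this proves (i).

For $0<\ee\le\mu_2/16$, let $i$ be the largest index with $\mu_i\ge16\ee$. Then $\mu_{i+1}<16\ee$. By \eqref{eq:mu}, the number of tanks in layer $i$ satisfies
\[
N+1=\ell_i^{-(n-1)}\ge c_2\,\ee^{-\beta_k}
\]
for a constant $c_2>0$. Proposition~\ref{prop:long} now gives (ii).

For the last assertion, replace $F$ by the single smooth term $F_i$. Proposition~\ref{prop:long} is unchanged. In Proposition~\ref{prop:empty}, the omitted layers are crossed with $d=\rho e$.
\end{proof}

\begin{remark}
For $k\ge3$, system \eqref{eq:example} satisfies the smoothness, growth, convexity and constraint hypotheses (H1)--(H4) of \cite{RLS}. So do the one-layer systems for every $k$. For $k=1$, these show that the exponent in Theorem~\ref{th:upper} is optimal even for smooth systems, when $\DD$ is rounded or has a vertex and the constant $C$ depends on $f$ only through $L$.
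\end{remark}

\section{Conclusions}

For Lipschitz systems with compact constraints and full-dimensional additive disturbances, we have determined the worst-case horizon that certifies robust admissibility with margin $\ee$. Its logarithm is of order $\ee^{-(n-1)}$ for disturbance sets with a vertex, and of order $\ee^{-2(n-1)/3}$ for rounded ones. In the plane, the worst-case error in the tolerated disturbance level is thus of order $(\log T)^{-1}$ for a square and $(\log T)^{-3/2}$ for a disc.

Three cases remain open. For convex bodies that are neither rounded nor have a vertex, our bounds only place the exponent between these two values. For systems with prescribed bounds on higher derivatives, the horizon is still exponential in a power of $1/\ee$, but our upper and lower exponents differ. Finally, our examples are nonlinear in the control, and we do not know the answer for control-affine systems with a fixed number of inputs.

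\appendix
\section{Two Covering Estimates}\label{app}

\begin{theorem}\label{th:entropy}
Let $p\ge1$ be an integer and $A>0$. Let $\mathcal F$ be the set of $A$-Lipschitz functions from $[-1,1]^p$ to $[-A,A]$, with the uniform distance. There is a constant $C=C(p,A)$ such that, for $0<\zeta\le1$:
\begin{enumerate}
\item[(i)] (Kolmogorov and Tikhomirov \cite{KT}) $\mathcal F$ is covered by at most $\exp(C\zeta^{-p})$ sets of diameter at most $\zeta$;
\item[(ii)] (Bronshtein \cite{Br}) the convex functions in $\mathcal F$ are covered by at most $\exp(C\zeta^{-p/2})$ sets of diameter at most $\zeta$.
\end{enumerate}
\end{theorem}

\end{document}
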